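# Asymptotic convergence of decomposition methods without closedness

Claude

*Autonomous unpublished manuscript*

This paper strengthens the asymptotic convergence theorems of Flippo and Rinnooy Kan (1993) for *Variable* (generalized Benders) and *Constraint* (generalized Dantzig–Wolfe) *Decomposition*. Convergence is understood up to the inaccuracies of the master and subprogram solutions. For Variable Decomposition we retain compactness, an upper semi-continuous objective and infinitely many feasible subprograms. Closedness of the algorithmic map and lower semi-continuity of the value function are replaced by one weaker condition, which is also necessary for all runs to converge if the value function is bounded below. Our main result is that bounds and incumbents converge without any such condition if the projected feasible set is convex, one affine cut is added per iteration, and the master solutions follow a fixed concave selection rule, such as least norm among the optimal ones. Neither a constraint qualification nor a bound on the multipliers is then needed. For arbitrary master solutions, affine cuts and bounded value functions on a compact convex domain, we determine the exact constraint qualification. For Constraint Decomposition we give a convergence criterion free of finite parametrization. We also show that Generalized Linear Programming, with bounded constraint functions and exact linear master programs, can fail only if the master value becomes constant.

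*AMS Subject Classification:* 90C25, 90C26, 49M27.

*Key words:* Asymptotic convergence, constraint qualification, decomposition, Radon's theorem, unbounded multipliers.

## 1. Introduction

The methods of Benders (1962) and Dantzig and Wolfe (1960) are finite for linear programs, but their nonlinear extensions need not even converge. Flippo and Rinnooy Kan (1993), henceforth FRK, analysed these extensions for general programs, general dual functions and inexact solutions. Their Theorem 3.4 establishes convergence of *Variable Decomposition* under a closedness assumption on the generation of cuts and a continuity assumption on the value function, and they argue that little can be removed from these assumptions. For *Constraint Decomposition* they need a compact finite parametrization of the dual solutions, a difference which they attribute to the infinite dimension of the dual space.

Other convergence proofs for continuous master variables control the steepness of the cuts. Kelley (1960) uses bounded gradients, and Geoffrion (1972) locally bounded multipliers. Girardeau et al. (2015) require feasible subprograms on a neighbourhood of the master's domain. Ahmed et al. (2022), Lan (2022) and Leclère (2026) work with uniformly Lipschitz cuts. Zhang and Sun (2022) admit non-Lipschitz value functions, but they regularize the subprograms and assume that the resulting penalty is exact.

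We show that in the convex case such control is unnecessary. Suppose that the program has a compact feasible set with a convex projection and an upper semi-continuous objective, and that infinitely many subprograms are feasible. If one affine cut is added per iteration and master solutions are selected by a fixed concave rule, then bounds and incumbents converge, however steep the cuts are (Theorem 3.3). To our knowledge this is new even for Kelley's method on a general compact convex set. Examples show that none of the three additional assumptions can be omitted, and that iterates other than the incumbents may have suboptimal accumulation points.

For general programs we weaken the hypotheses of FRK to a condition that cannot be weakened further when the value function is bounded below (Theorems 3.1 and 3.2). For affine cuts on a compact convex domain, Theorem 3.4 identifies the geometric qualification needed when master solutions are arbitrary. Sections 4 and 5 give sufficient conditions for Constraint Decomposition, without finite parametrization in one case and without bounded prices in another. Further earlier work is discussed next to the results it bears on.

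## 2. Duality and convexity

We write $\varphi(\cdot)$ for the optimal value of a program. Consider

$$\mathrm P:\quad \max\{f(x)\mid G(x)\diamond 0,\ x\in X\},\tag{1}$$

where each of the $m$ components of $\diamond$ is $\le$ or $=$. Let RHS be the set of $r$ for which $G(x)\diamond r$ has a solution in $X$. A *price function* is a map $g:\mathbb R^m\to\mathbb R\cup\{\pm\infty\}$ with $g(r)\le g(r')$ whenever $r\diamond r'$ in RHS. The dual program is

$$\mathrm D:\quad \min\{g(0)\mid g\text{ a price function},\ g(G(x))\ge f(x)\ \ \forall x\in X\}.\tag{2}$$

Its feasible solutions are the price functions that majorize the perturbation function of P, and $\varphi(\mathrm D)=\varphi(\mathrm P)$ (Tind and Wolsey, 1981). An affine function $\theta+\lambda\cdot r$ is a price function exactly when $\lambda$ lies in the cone $\Lambda$ defined by $\lambda_i\ge0$ for every inequality $i$.

For elementary convex analysis we refer to Rockafellar (1970). We also use the theorem of Radon (1921): any $d+2$ points of $\mathbb R^d$ can be divided into two groups whose convex hulls intersect. The next lemma carries our main argument.

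**Lemma 2.1** (Bounded cuts or a surviving point). *Let $K\subseteq\mathbb R^n$ be compact and convex. Let $c^1,c^2,\dots$ be concave members of a finite dimensional linear space of continuous functions on $K$, with $\inf_k c^k(x)>-\infty$ for every $x\in K$. Let $p^k=(x^k,\theta^k)\in K\times\mathbb R$ satisfy $\theta^k\le c^j(x^k)$ for all $j<k$. Then at least one of the following holds:*

(i) *there is an infinite set $J$ such that $c^j(x^k)-c^j(x^j)\to0$ as $j,k\to\infty$ in $J$;*

(ii) *some $(x,\theta)\in\operatorname{conv}\{p^1,p^2,\dots\}$ satisfies $\theta\le c^j(x)$ for all $j$.*

**Proof.** The affine hulls of the tails $\{x^l\mid l\ge k\}$ decrease with $k$, so they equal one affine space $H$ from some index $k_0$ onwards. Put $C=K\cap H$ and $\|c\|=\max_C|c|$.

If $\|c^k\|$ has a bounded subsequence, then along a further subsequence $x^k$ converges in $C$ and $c^k$ converges uniformly on $C$ to a continuous function. This gives (i).

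Assume therefore that $\|c^k\|\to\infty$. We claim that

$$c^k(x)\to+\infty\qquad\forall x\in\operatorname{ri}C.\tag{3}$$

Otherwise $c^k(x)$ is bounded above along a subsequence on which $c^k/\|c^k\|$ converges uniformly on $C$, say to $h$. Then $h$ is concave, $\|h\|=1$ and $h(x)\le0$, while the pointwise lower bounds give $h\ge0$ on $C$. But a non-negative concave function that vanishes at a relative interior point vanishes identically. This proves (3).

We now construct points $q^1,\dots,q^{n+3}$ and indices $k_0<k_1<\dots<k_{n+3}$. Given $k_{i-1}$, choose an affine basis of $H$ among the $x^k$ with $k\ge k_{i-1}$, and let $q^i$ be the barycentre of the corresponding $p^k$. By concavity, $q^i$ satisfies the inequality $\theta\le c^j(x)$ for every $j<k_{i-1}$. Its $x$-component lies in $\operatorname{ri}C$. By (3), we can therefore choose $k_i>k_{i-1}$ so that $q^i$ also satisfies the inequality for every $j\ge k_i$.

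The intervals $[k_{i-1},k_i)$ are disjoint, so each inequality is violated by at most one $q^i$. By Radon's theorem, divide these points into two groups whose convex hulls share a point $q$. Each inequality holds on the whole of at least one group, and hence at $q$. This is (ii). $\square$

The last step is the one in Radon's proof of Helly's theorem. Related arguments reduce semi-infinite convex programs to finite ones (Borwein, 1981).

A *selection rule* is a finite list $\Phi=(\Phi_1,\dots,\Phi_s)$ of real-valued concave functions of $(x,\theta)\in\mathbb R^{n+1}$. It *selects* $p$ from a set $M$ if $p$ is the unique lexicographic maximizer of $\Phi$ on $M$. Examples are $(\theta,-\|x\|^2)$, $(\theta,x_1,\dots,x_n)$, and $\theta$ alone when its maximizer is unique. Norms of vectors are Euclidean.

**Lemma 2.2** (Selection rules). *Let $M^1\supseteq M^2\supseteq\cdots$, and let one rule $\Phi$ select $p^k$ from $M^k$ for every $k$. If $q\in\operatorname{conv}\{p^1,p^2,\dots\}$ belongs to every $M^k$, then $p^k=q$ for all large $k$.*

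**Proof.** Write $q=\sum_{i\le l}\alpha_ip^i$ as a convex combination, and let $k\ge l$. In the lexicographic order, $\Phi(p^i)\ge\Phi(p^k)$ for $i\le l$. Concavity gives $\Phi(q)\ge\sum_i\alpha_i\Phi(p^i)\ge\Phi(p^k)$ in the same order. Since $q\in M^k$, uniqueness yields $q=p^k$. $\square$

## 3. Variable Decomposition

Let $X\subseteq\mathbb R^n$, and let the program have the form

$$\mathrm P:\quad\max\{f(x,y)\mid G(x,y)\diamond0,\ (x,y)\in U\cap(X\times Y)\}.\tag{4}$$

Fix a set $\tilde X\supseteq X$. The *subprogram* $\mathrm P(\bar x)$ arises from (4) by replacing $X$ with $\tilde X$ and adding the constraint $x=\bar x$. Put

$$v(\bar x)=\varphi(\mathrm P(\bar x)),\qquad K=\{x\in X\mid v(x)>-\infty\}.$$

The dual solutions of $\mathrm P(\bar x)$ are functions $g(r,x)$ whose feasibility does not depend on $\bar x$. Each gives a *value cut* $c=g(0,\cdot)$, which satisfies $c\ge v$ on $\tilde X$ and is imposed as $\theta\le c(x)$. The cut is *$\varepsilon$-optimal at* $\bar x$ if $c(\bar x)\le v(\bar x)+\varepsilon$. A *feasibility cut* is a constraint on $x$ that holds throughout $K$. In this notation the procedure of FRK reads as follows.

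**Variable Decomposition Procedure.**

*Step 0.* Choose initial cuts under which $\theta$ is bounded above, and set $k=1$.

*Step 1.* Let $M^k$ consist of all $(x,\theta)\in X\times\mathbb R$ that satisfy the current cuts, and let $\mu^k$ be the supremum of $\theta$ on $M^k$. Choose $p^k=(x^k,\theta^k)\in M^k$ with $\theta^k\ge\mu^k-\varepsilon_1^k$. Put $\mathrm{UB}^k=\min_{j\le k}(\theta^j+\varepsilon_1^j)$.

*Step 2.* If $x^k\notin K$, add a feasibility cut that excludes $x^k$, and put $\varepsilon^k_2=\varepsilon^k_3=0$. Otherwise find an $\varepsilon_2^k$-optimal solution $y^k$ of $\mathrm P(x^k)$, and add a value cut $c^k$ that is $\varepsilon_3^k$-optimal at $x^k$. Further cuts may be added. The best pair $(x^j,y^j)$ found so far is the *incumbent*, and $\mathrm{LB}^k$ is its value.

*Step 3.* Put $e^k=\varepsilon_1^k+\varepsilon_2^k+\varepsilon_3^k$ and choose $\varepsilon_0^k\ge e^k$. Stop if $\mathrm{UB}^k-\mathrm{LB}^k\le\varepsilon_0^k$. Otherwise increase $k$ and go to Step 1.

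All inaccuracies are non-negative. Throughout this section we make two assumptions, both implied by those of FRK's Theorem 3.4.

- **(A1)** $\varphi(\mathrm P)$ is finite, the feasible set of P is compact, $f$ is upper semi-continuous on it, and its projection on the $x$-space is $K$.
- **(A2)** The inaccuracies $\varepsilon_1^k,\varepsilon_2^k,\varepsilon_3^k$ are bounded, and $I=\{k\mid x^k\in K\}$ is infinite.

Thus $K$ is compact, and $v$ is finite and upper semi-continuous on $K$. Also $\mathrm{LB}^k\le\varphi(\mathrm P)\le\mathrm{UB}^k$ and $\varphi(\mathrm P)-\varepsilon_1^k\le\theta^k\le\mu^1$. For $k\in I$ we have $e^k<\mathrm{UB}^k-\mathrm{LB}^k\le\theta^k-c^k(x^k)+e^k$, because the procedure does not stop. Hence

$$\theta^k>c^k(x^k)\quad\text{and}\quad\theta^k\le c^j(x^k)\qquad(j,k\in I,\ j<k).\tag{5}$$

With $\bar e=\limsup_Ie^k$, the conclusions of FRK are:

(a) every accumulation point $\bar x$ of $(x^k)_I$ satisfies $v(\bar x)\ge\varphi(\mathrm P)-\limsup_I(\varepsilon_1^k+\varepsilon_3^k)$;

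(b) every accumulation point of $(x^k,y^k)_I$ is $\bar e$-optimal for P;

(c) every accumulation point of the incumbents is $\bar e$-optimal for P;

(d) $0\le\lim(\mathrm{UB}^k-\mathrm{LB}^k)\le\bar e$.

Borrowing a word from the theory of well-quasi-orders, we call an infinite set $J\subseteq I$ *good* if, for every $\delta>0$, every infinite subset of $J$ contains indices $j<k$ with

$$c^j(x^k)\le v(x^j)+\varepsilon_3^j+\delta.\tag{6}$$

**Theorem 3.1** (Asymptotic convergence). *If some $J\subseteq I$ is good, then* (c) *and* (d) *hold, even with $\liminf_Je^k$ in place of $\bar e$. If $I$ is good, then* (a) *and* (b) *hold as well.*

**Proof.** Let $J'$ be an infinite subset of a good set along which $\theta^k\to\theta^\infty$, $\varepsilon_i^k\to\varepsilon_i^\infty$ $(i=1,2,3)$ and $v(x^k)\to v^\infty\in[-\infty,\varphi(\mathrm P)]$. Every infinite subset of a good set contains such a $J'$. Applying (6) to the tails of $J'$ and using (5), we obtain $\theta^\infty\le v^\infty+\varepsilon_3^\infty$. Moreover $\mathrm{UB}^\infty=\lim\mathrm{UB}^k\le\theta^\infty+\varepsilon_1^\infty$. Therefore

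$$v^\infty\ge\mathrm{UB}^\infty-\varepsilon_1^\infty-\varepsilon_3^\infty,\qquad\liminf_{J'}f(x^k,y^k)\ge\mathrm{UB}^\infty-\lim_{J'}e^k.\tag{7}$$

Choose $J'$ so that $e^k\to\liminf_Je^k$. The second inequality gives (d), and (c) follows by (A1). If $I$ is good, choose $J'$ within a subsequence that converges to a given accumulation point. Then (7) and the upper semi-continuity of $v$ and $f$ give (a) and (b). $\square$

To compare this with FRK, let $E\subseteq\mathbb R_+$ be compact. For $(x,\varepsilon)\in K\times E$, let $\beta(x,\varepsilon)$ be the set of $\varepsilon$-optimal cuts at $x$ that the subprogram solver may return. FRK assume that $v$ is lower semi-continuous on $K$ and that the set

$$\{(x,\varepsilon,z,\theta)\in K\times E\times X\times\mathbb R\mid\theta\le c(z)\text{ for some }c\in\beta(x,\varepsilon)\}\tag{8}$$

is closed. We call $\beta$ *good* if every sequence $(x^k,\varepsilon_3^k,c^k)$ with $c^k\in\beta(x^k,\varepsilon_3^k)$ contains, for every $\delta>0$, a pair $j<k$ satisfying (6). In that case $I$ is good in every run that uses $\beta$.

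**Theorem 3.2** (Minimality of the condition).

(i) *If $v$ is lower semi-continuous on $K$ and* (8) *is closed, then $\beta$ is good.*

(ii) *If $v$ is bounded below on $K$ and $\beta$ is not good, then some run with $c^k\in\beta(x^k,\varepsilon_3^k)$ for all $k$ satisfies* (A2) *and violates* (d).

**Proof.** Suppose that $\beta$ is not good. Take $\delta>0$ and a sequence that violates (6) for all $j<k$. We may assume that $(x^k,\varepsilon_3^k)\to(\bar x,\varepsilon)$.

(i) The points $(x^k,\varepsilon_3^k,x^{k+1},v(x^k)+\varepsilon_3^k+\delta)$ belong to (8), and $v$ is continuous on $K$. Closedness yields $c\in\beta(\bar x,\varepsilon)$ with $c(\bar x)\ge v(\bar x)+\varepsilon+\delta$, a contradiction.

(ii) Passing to a subsequence, assume that $|v(x^k)-a|\le\delta/8$ and $|\varepsilon_3^k-\varepsilon|\le\delta/8$ for some real $a$ and all $k$. Put $\theta=a+\varepsilon+3\delta/4$ and $B=\max\{\theta,\varphi(\mathrm P)\}$. The function equal to $B$ for $r\diamond0$, $x\in X$, and to $+\infty$ elsewhere, is dual feasible. We start with its cut.

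Since $c^j(x^k)>\theta$ for $j<k$, the point $(x^k,\theta)$ is admissible in Step 1 with $\varepsilon_1^k=B-\theta$. Take $\varepsilon_2^k=0$ and $\varepsilon_0^k=e^k$. Then $\mathrm{UB}^k-\mathrm{LB}^k\ge B-a-\delta/8\ge e^k+\delta/2$ for all $k$. $\square$

Theorem 3.1 thus contains FRK's Theorem 3.4. Its subsequence argument belongs to the classical theory of cutting planes (Eaves and Zangwill, 1971; Hogan, 1973), and a combinatorial condition on sequences serves a similar purpose for games in Assos et al. (2023). We now come to the main result, in which a good set exists without any condition on the size of the cuts.

**Theorem 3.3** (Convergence without a constraint qualification). *Assume that*

- *$K$ is convex;*
- *all value cuts are concave on $K$, the $c^k$ are the only ones added after Step 0, and their restrictions to $K$ lie in a finite dimensional linear space of continuous functions;*
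- *either one selection rule selects $p^k$ from $M^k$ for all $k\in I$, or $\varepsilon_1^k<\mu^k-\lim_l\mu^l$ for all $k\in I$.*

*Then* (c) *and* (d) *hold. If the rule is $\Phi=\theta-\eta\|x\|^2$ with $\eta>0$, then $(x^k)_I$ converges and* (a) *holds too.*

**Proof.** Since $c^k\ge v>-\infty$ on $K$, (5) allows us to apply Lemma 2.1 to the iterations in $I$. Suppose that its alternative (ii) holds with a point $q$. This point lies in $K\times\mathbb R$, so it satisfies every feasibility cut. By concavity it also satisfies the initial value cuts. Hence $q\in M^k$ for all $k$.

Under a selection rule, Lemma 2.2 gives $p^k=q$ for large $k\in I$, contradicting the first inequality of (5). Under the condition on $\varepsilon_1^k$, every $\theta^k$ with $k\in I$ exceeds $\lim_l\mu^l$. So does the last coordinate of $q$, which is impossible for a point of every $M^l$.

Alternative (i) therefore holds. Its index set $J$ is good because $c^j(x^j)\le v(x^j)+\varepsilon_3^j$. Theorem 3.1 gives (c) and (d).

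Now let $\Phi=\theta-\eta\|x\|^2$. For $k<l$ in $I$, the midpoint of $p^k$ and $p^l$ lies in the convex set $M^k\cap(K\times\mathbb R)$. Comparing it with $p^k$ gives

$$\eta\|x^k-x^l\|^2\le2\,(\Phi(p^k)-\Phi(p^l)).$$

The sequence $(\Phi(p^k))_I$ is non-increasing and bounded, so $(x^k)_I$ converges. The first inequality of (7), applied within $J$, yields (a) for its limit. $\square$

The second assumption is met by affine cuts. It is also met by Geoffrion's cuts for convex programs with continuous data that are additively separable in $x$ and $y$. The condition on $\varepsilon_1^k$ covers exact master solutions with arbitrary ties, provided that $\mu^k$ is not eventually constant.

**Corollary 3.1** (Finite convergence for convex programs). *Let $X=\tilde X$ and $U\cap(X\times Y)$ be non-empty, compact and convex. Let $f$ be real-valued, concave and upper semi-continuous. Let $G_i$ be convex and lower semi-continuous for inequalities, and affine for equalities. Suppose that $\mathrm P(x)$ is feasible for all $x\in X$, and fix $\varepsilon_2\ge0$, $\varepsilon_3>0$ and $\varepsilon_0>\varepsilon_2+\varepsilon_3$.*

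*Start with an affine cut. In each iteration take the optimal master solution of least $\|x\|$, and add one arbitrary affine $\varepsilon_3$-optimal cut. This procedure is well defined and stops after finitely many iterations with an $\varepsilon_0$-optimal solution. The same holds for $\varepsilon_3=0$ if optimal affine cuts exist at the points visited.*

**Proof.** The perturbation function of the subprograms, as a function of $(r,x)$, is proper and concave, and compactness makes it upper semi-continuous. It is therefore the infimum of its affine majorants (Rockafellar, 1970, Theorem 12.1). It is non-decreasing in each inequality component of $r$, so these majorants have non-negative coefficients there and are dual feasible. Thus the required cuts exist for $\varepsilon_3>0$.

The master programs have non-empty compact convex optimal sets, so the rule $(\theta,-\|x\|^2)$ applies. An infinite run would have $\mathrm{UB}^k-\mathrm{LB}^k>\varepsilon_0$ for all $k$, contrary to Theorem 3.3. $\square$

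The closedness assumption always fails for the solver in this corollary, unless $X$ is a single point. Indeed, let $\bar x$ be a relative boundary point of $X$, and let $\ell$ be affine, zero at $\bar x$ and positive on $\operatorname{ri}X$. If $c\in\beta(\bar x,\varepsilon_3)$, then $c+\rho\ell\in\beta(\bar x,\varepsilon_3)$ for all $\rho\ge0$. Hence (8) contains $(\bar x,\varepsilon_3,z,\theta)$ for all $z\in\operatorname{ri}X$ and all $\theta$, but not for $z=\bar x$ and large $\theta$.

We next allow arbitrary master solutions, additional cuts and non-convex $K$. For a convex set $\Omega\supseteq K$, consider the qualification

**(Q)** for every $\bar x\in K$ and $t>0$, all $x\in K$ sufficiently near $\bar x$ satisfy $x+t(x-\bar x)\in\Omega$.

It holds under the usual interiority condition $K\subseteq\operatorname{ri}\Omega$. It also holds if $K$ is covered by finitely many polytopes in $\Omega$, since a polytope coincides with a cone near each of its points. An example of neither kind is $K=\{|x_1|^{3/2}\le x_2\le\frac12\}$ in $\Omega=\{x_1^2\le x_2\le1\}$.

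**Theorem 3.4** (The exact constraint qualification).

(i) *Let* (Q) *hold, and let the $c^k$ be real-valued and uniformly bounded below on $\Omega$. Suppose that $c^k-b^k$ is concave and upper semi-continuous on $\Omega$, for some equicontinuous family $(b^k)$ on $\Omega$. Then $I$ is good, and* (a)–(d) *hold.*

(ii) *Let $\Omega$ be compact and convex, and let $K\subseteq\Omega$ be a compact set for which* (Q) *fails. Then there is a program satisfying* (A1)*, with $X=K$, $\tilde X=\Omega$ and $v$ concave and bounded on $\Omega$, for which a run with affine cuts and zero inaccuracies violates each of* (a)–(d).

**Proof.** (i) Within any infinite subset of $I$, pass to a subsequence with $x^j\to\bar x$. Fix $t>0$. For large $j$, the point $w^j=x^j+t(x^j-\bar x)$ lies in $\Omega$. We have $(1+t)x^j=w^j+t\bar x$ and $w^j\to\bar x$. Concavity, together with equicontinuity at $\bar x$, gives

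$$c^j(\bar x)\le c^j(x^j)+\frac{c^j(x^j)-c^j(w^j)}{t}+o(1)\qquad(j\to\infty).$$

The numerator has an upper bound independent of $j$ and $t$. Furthermore $\limsup_kc^j(x^k)\le c^j(\bar x)$ for fixed $j$. Taking first $t$, then $j$, then $k$ large yields (6).

(ii) Choose $\bar x\in K$, $t>0$ and $u^i\to\bar x$ in $K$ with $u^i+t(u^i-\bar x)\notin\Omega$. Strict separation shows that, for $w,w'\in\Omega$ and $s>0$,

$$w+s(w-w')\notin\Omega\ \Longrightarrow\ \ell(w')>(1+1/s)\,\ell(w)\ \text{ for some affine }\ell\text{ positive on }\Omega.\tag{9}$$

Let $F$ be the face of $\Omega$ with $\bar x\in\operatorname{ri}F$. For large $i$ we have $u^i\notin F$, since otherwise $u^i+t(u^i-\bar x)\in F$. Discard the other terms. As $F$ is a face, $\bar x+s(\bar x-u^i)\notin\Omega$ for every $s>0$. By (9), scaling and addition, we obtain:

$(*)$ For any finitely many of the $u^i$, there are affine functions, positive on $\Omega$, that are arbitrarily small at $\bar x$ and arbitrarily large at these $u^i$.

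Fix $\sigma\in(0,1)$ with $\gamma=(1+1/t)(1-\sigma)>1$. We construct points $x^0,x^1,\dots$ among the $u^i$, tending to $\bar x$, and affine functions $c^1,c^2,\dots$, positive on $\Omega$, such that

$$c^k(x^k)=1,\qquad c^k(\bar x)>\gamma,\qquad c^k(x^j)>\gamma\quad(j\ge0,\ j\ne k).\tag{10}$$

Take any $u^i$ as $x^0$. At stage $k\ge1$, use $(*)$ to find $a$ with $a(\bar x)<\sigma$ and $a(x^j)>\gamma$ for $j<k$. Choose $x^k$ within $1/k$ of $\bar x$, and so near it that $a(x^k)<\sigma$ and $c^j(x^k)>\gamma$ for $1\le j<k$. By (9) there is an affine $\ell$, positive on $\Omega$, with $\ell(x^k)=1-a(x^k)$ and $\ell(\bar x)>\gamma$. Put $c^k=a+\ell$. This gives (10).

Finally, use $(*)$ to find $a^0$ with $a^0(\bar x)<\gamma-1$ and $a^0(x^0)>\gamma$. Define

$$v=\min\{\gamma,\ 1+a^0,\ \inf_{k\ge1}c^k\}\quad\text{on }\Omega.$$

This function is concave and upper semi-continuous, with values in $[0,\gamma]$. It satisfies $v(x^0)=\gamma$, $v(\bar x)<\gamma$, and $v(x^k)=1$ for $k\ge1$.

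Take $f(x,y)=v(x)$, $Y=\{0\}$, $U=\Omega\times Y$ and $G=0$, and start with the constant cut $\gamma$. By (10), $(x^k,\gamma)$ is optimal for the $k$th master program, and $c^k$ is an optimal cut at $x^k$. With $\varepsilon^k_0=0$ the run is infinite. It has $\mathrm{UB}^k=\gamma=\varphi(\mathrm P)$ and $\mathrm{LB}^k=1$ throughout, and its limit $\bar x$ is not optimal. $\square$

If $v$ is bounded on $\tilde X=\Omega$, the lower bound required in (i) is automatic. For compact convex $\Omega$, condition (Q) is therefore necessary and sufficient for convergence of all runs with affine cuts on all such programs. The extrapolation in (i) is the device behind the semi-continuity of convex functions on polytopes (Gale et al., 1968). For outer approximation over finitely many integer assignments, Tamm and Kronqvist (2026) relax the constraint qualification differently, by adding cuts of a second type.

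The following examples mark the limits of Theorem 3.3. In the first four, $\Omega$ is the unit disc and the $u^i\neq\bar x$ lie on a short boundary arc through $\bar x$, so that (Q) fails for $K=\Omega$. We use the data of the last proof and take $\varepsilon_0^k=e^k$.

- *Arbitrary ties cannot be allowed.* The run just constructed satisfies the first two assumptions of Theorem 3.3.

- *Convexity of $K$ is needed.* Put $c^0(x)=\gamma+1-\bar x\cdot x$. Pass to a subsequence along which $\|x^k-\bar x\|$ decreases strictly and $c^0(x^k)<c^j(x^k)$ for $1\le j<k$. Take $X=\{\bar x,x^1,x^2,\dots\}$ and start with $c^0$. Then $x^k$ is the unique optimum of the $k$th master program, and (d) fails.

- *General concave cuts and additional cuts cannot be allowed.* Put $s^k(x)=\gamma+\eta_k(1+x^k\cdot x)$, with $\eta_k\downarrow0$ chosen so that $\gamma+2\eta_k<\min\{c^j(x^k),s^j(x^k)\}$ for $1\le j<k$. Start with $s^1$ on the disc. At $x^k$, return the cut $\min\{c^k,s^{k+1}\}$, or return $c^k$ and add $s^{k+1}$ separately. Again $x^k$ is the unique master optimum, and (d) fails.

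- *Conclusions* (a) *and* (b) *can fail under the assumptions of Theorem 3.3.* Let $X=\tilde X$ be the convex hull of the disc and a point $w$ outside its plane. Choose $T_k$ strictly between $\max_\Omega\min\{c^k,s^k\}$ and $\gamma+2\eta_k$. Evaluation at $x^{k+1}$ shows that $T_k>\gamma+2\eta_{k+1}>T_{k+1}$. Extend $c^k$ and $s^k$ affinely with value $T_k$ at $w$, and extend $v$ linearly along the segments to $w$ with $v(w)=\gamma$. Start with $s^1$, return $c^k$ at $x^k$, and return $s^{k+1}$ at the $k$th visit to $w$, with inaccuracy $T_{k+1}-\gamma\to0$. The unique master optima are $x^1,w,x^2,w,\dots$, and the run does not stop. Its accumulation point $\bar x$ is not optimal.

- *There is no iteration bound in terms of $K$, the range of $v$, the initial cut and the accuracy.* Let $K=[0,1]$, $x^1=0$ and $x^k=(2N+1)^{k-N-1}$ for $2\le k\le N+1$. Let $c^k$ be the line through $(x^k,k/N)$ and $(x^{k+1},2)$. Since $c^k(0)\ge(k-1)/N$, the function $v=\min\{1,c^1,\dots,c^N\}$ has values in $[0,1]$ and $v(x^k)=k/N$ for $k\le N$. From the constant cut $2$, the least norm rule visits $x^1,\dots,x^N$ with a gap of at least $1$.

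## 4. Constraint Decomposition

We return to (1), with $f<+\infty$. For $\bar X\subseteq X$, let $\mathrm P(\bar X)$ and $\mathrm D(\bar X)$ denote (1) and (2) with $\bar X$ in place of $X$. For a price function $g$ that is real-valued on RHS, put

$$L(z,g)=f(z)+g(0)-g(G(z)),\qquad d(g)=\sup_{z\in X}L(z,g)\ge\varphi(\mathrm P).$$

When the values $d(g^k)$ are finite, the second procedure of FRK takes the following form.

**Constraint Decomposition Procedure.**

*Step 0.* Choose $X^1\subseteq X$ with $\varphi(\mathrm P(X^1))>-\infty$, and set $k=1$.

*Step 1.* Find an $\varepsilon_1^k$-optimal solution $x^k$ of $\mathrm P(X^k)$ and an $\varepsilon_2^k$-optimal solution $g^k$ of $\mathrm D(X^k)$. The best $x^j$ so far is the incumbent, with value $\mathrm{LB}^k$.

*Step 2.* Find $z^k\in X$ with $L(z^k,g^k)\ge d(g^k)-\varepsilon_3^k$. Put $\mathrm{UB}^k=\min_{j\le k}(L(z^j,g^j)+\varepsilon_3^j)$, and choose $X^{k+1}\subseteq X$ containing $X^k\cup\{z^k\}$.

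*Step 3.* Apply the stopping test of Section 3.

We assume the following in this section and the next. All of it is implied by the hypotheses of FRK's Theorem 4.4.

- **(B)** $\varphi(\mathrm P)$ is finite, the feasible set of P is closed, and $f$ is upper semi-continuous on it. The run is infinite, its inaccuracies are bounded, every $g^k$ is real-valued on RHS, and every $d(g^k)$ is finite.

Conclusions (c) and (d) keep their meaning, with $I=\mathbb N$. The other two become:

(a′) if, along a subsequence, $g^k$ tends pointwise on RHS to a real-valued $g$ and $\varepsilon_i^k\to\varepsilon_i^\infty$ $(i=2,3)$, then $g+\varepsilon_3^\infty$ is $(\varepsilon_2^\infty+\varepsilon_3^\infty)$-optimal for D;

(b′) every accumulation point of $(x^k)$ is $\bar e$-optimal for P.

Write $\pi^k=g^k-g^k(0)$ and $r^k=G(z^k)$. An infinite set $J$ is now called *good* if, for every $\delta>0$, every infinite subset of $J$ contains $j<k$ with

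$$\pi^k(r^j)\le\pi^j(r^j)+\delta,\quad\text{that is,}\quad L(z^j,g^k)\ge L(z^j,g^j)-\delta.\tag{11}$$

**Theorem 4.1** (Asymptotic convergence). *If some $J$ is good, then* (c) *and* (d) *hold, even with $\liminf_Je^k$ in place of $\bar e$. If $\mathbb N$ is good, then* (a′) *and* (b′) *hold as well. Either of the following conditions makes $\mathbb N$ good:*

(i) *the $\pi^k$ form a relatively compact set of bounded functions on $G(X)$ in the supremum norm;*

(ii) *the $\pi^k$ are convex and uniformly bounded on a polytope containing $G(X)$.*

**Proof.** The numbers $g^k(0)$ lie between $\varphi(\mathrm P(X^1))$ and $\varphi(\mathrm P)+\varepsilon_2^k$. Within any infinite subset of a good set, choose $J'$ along which $g^k(0)\to\theta^\infty$, the inaccuracies converge, and $L(z^k,g^k)$ converges in the extended reals. For $j<k$ we have $z^j\in X^k$, so $L(z^j,g^k)\le g^k(0)$. By (11), $\lim_{J'}L(z^k,g^k)\le\theta^\infty$. Consequently

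$$\mathrm{UB}^\infty\le\theta^\infty+\varepsilon_3^\infty,\qquad\limsup_{J'}d(g^k)\le\theta^\infty+\varepsilon_3^\infty.\tag{12}$$

Strong duality gives $f(x^k)\ge g^k(0)-\varepsilon_1^k-\varepsilon_2^k$, whence $\liminf_{J'}f(x^k)\ge\mathrm{UB}^\infty-\lim_{J'}e^k$. Now (b′), (c) and (d) follow by choosing $J'$ as in Theorem 3.1.

For (a′), choose $J'$ within the given subsequence. The limit $g$ inherits monotonicity on RHS, and (12) gives $L(z,g)\le g(0)+\varepsilon_3^\infty$ for all $z\in X$. Thus $g+\varepsilon_3^\infty$ is feasible for D. Its accuracy follows from $g(0)\le\varphi(\mathrm P)+\varepsilon_2^\infty$.

Under (i), a uniformly convergent subsequence supplies (11). Under (ii), describe the polytope by finitely many affine inequalities $s_i(r)\ge0$, and let $|\pi^k|\le B$ on it. Pass to a subsequence along which $\pi^k(r^k)$ and all $s_i(r^k)$ converge, with each $s_i(r^k)$ either always zero or always positive.

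Fix $t>0$. For every large $j$, all sufficiently large $k$ satisfy $s_i(r^k)\le(1+1/t)s_i(r^j)$ for every $i$. Then $r^j+t(r^j-r^k)$ lies in the polytope, and convexity gives

$$\pi^k(r^j)\le\pi^k(r^k)+2B/(1+t).$$

Since $\pi^k(r^k)-\pi^j(r^j)\to0$, we obtain (11) by taking $t$, $j$ and $k$ large in that order. $\square$

FRK's Theorem 4.4 falls under (i). There $G(X)$ is compact and $g^k=w(t^k,\cdot)$, with $w$ jointly continuous and $t^k$ in a compact subset of a Euclidean space. Neither (i) nor (ii) requires such a parametrization, and (ii) does not require equicontinuity.

For affine prices, Dantzig (1963) obtains boundedness from a non-degeneracy assumption. Magnanti et al. (1976) prove that limit points of the prices solve the Lagrangean dual. The next theorem does not assume that the prices have a limit point.

**Theorem 4.2** (Generalized Linear Programming without bounded prices). *Let $f$ be real-valued and $G$ bounded on $X$. Let $X^1$ be finite and $X^{k+1}=X^k\cup\{z^k\}$. Suppose that $g^k(r)=\theta^k+\lambda^k\cdot r$ is optimal among the affine solutions of $\mathrm D(X^k)$. If $\theta^k$ is not eventually constant, then* (c) *and* (d) *hold, and $\lim(\mathrm{UB}^k-\theta^k)\le\limsup\varepsilon_3^k$.*

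**Proof.** The sequence $\theta^k$ is non-decreasing and has a finite limit $\theta^\infty$. The cones

$$C^k=\{\nu\in\Lambda\mid\nu\cdot G(z)\ge0\ \ \forall z\in X^k\}$$

decrease, so they have the same linear span $W$ from some index $k_0$ onwards. For $k\ge k_0$, the vector $\lambda^k$ belongs to the polyhedron

$$\{\lambda\in\Lambda\mid\theta^\infty+\lambda\cdot G(z)\ge f(z)\ \ \forall z\in X^{k_0}\}.$$

This is the sum of a polytope and its recession cone $C^{k_0}$. Hence the orthogonal projections of the $\lambda^k$ on $W^\perp$ are bounded.

Let $k\ge k_0$ and $r^k\notin W^\perp$. Since $C^{k+1}$ spans $W$, some $\nu\in C^{k+1}$ has $\nu\cdot r^k\ne0$, and thus $\nu\cdot r^k>0$. For large $s$, the pair $(\theta^k,\lambda^k+s\nu)$ is feasible for $\mathrm D(X^{k+1})$. It follows that $\theta^{k+1}=\theta^k$.

As $\theta^k$ increases infinitely often, $r^k\in W^\perp$ for infinitely many $k$. Among these indices choose $J$ along which the projections of $\lambda^k$ converge. Since $G$ is bounded, $(\lambda^k-\lambda^j)\cdot r^j\to0$ as $j,k\to\infty$ in $J$. Thus $J$ is good, and Theorem 4.1 and (12) complete the proof. $\square$

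The value of the Lagrangean dual lies between $\theta^k$ and $\mathrm{UB}^k$, so both tend to it if $\varepsilon_3^k\to0$.

The exceptional case does occur. Maximize $x_2$ subject to $x_1\le0$ over $X=\{0\le x_1\le1,\ -1\le x_2\le\sqrt{x_1}\}$, starting from $X^1=\{(0,-1)\}$. Every exact subprogram solution has $x_1>0$. Therefore $\theta^k=-1$ for all $k$, whichever optimal prices are used, although $\varphi(\mathrm P)=0$.

## 5. Duality between the convergence results

FRK show that Constraint Decomposition is Variable Decomposition applied to the dual program. A column $z$ then acts as the cut $L(z,\cdot)\le d$ on the space of prices. After a change of sign, (11) is exactly (6), with $c^j(x^j)$ in place of its upper estimate $v(x^j)+\varepsilon_3^j$. Neither condition refers to a topology, so Theorem 4.1 supplies the general convergence result for Constraint Decomposition that FRK found to be missing. Theorem 3.3 has a dual version as well.

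**Theorem 5.1** (Convergence with unbounded columns). *Let $f$ be real-valued, $X^1$ finite and $X^{k+1}=X^k\cup\{z^k\}$. Let $T\subseteq\Lambda$ be compact and convex, with $\sup_X(f-\lambda\cdot G)<\infty$ for every $\lambda\in T$. Suppose that $g^k(r)=\theta^k+\lambda^k\cdot r$, and that one selection rule selects $(\lambda^k,-\theta^k)$ from*

$$\{(\lambda,-\theta)\mid\lambda\in T,\ \theta+\lambda\cdot G(z)\ge f(z)\ \ \forall z\in X^k\}$$

*for every $k$. Then* (c) *and* (d) *hold, whether or not $X$ and $G$ are bounded.*

**Proof.** Apply Lemma 2.1 with $K=T$, $c^k(\lambda)=\lambda\cdot r^k-f(z^k)$ and $p^k=(\lambda^k,-\theta^k)$. Since the run does not stop,

$$e^k<\mathrm{UB}^k-\mathrm{LB}^k\le L(z^k,g^k)-\theta^k+e^k,$$

so $p^k$ violates the cut $c^k$. A point as in alternative (ii) would belong to all the sets in the statement, and by Lemma 2.2 it would equal $p^k$ for large $k$. This is impossible. Alternative (i) gives $(\lambda^k-\lambda^j)\cdot r^j\to0$ on an infinite set, which is therefore good. Theorem 4.1 applies. $\square$

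In both procedures, then, a compact convex domain for the master variables and a fixed selection rule make a bound on affine cuts unnecessary, as long as one cut is added at a time. The example in Section 4 shows that the compactness cannot simply be omitted. What separates the two methods in this setting is that primal variables usually have a natural bound, whereas prices do not.
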